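\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\im}{\operatorname{Im}}

\title{On the identifiability of the data stream from the limiting law of the stochastic gradient Langevin algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what the limiting law of stochastic gradient Langevin dynamics retains of the stationary data stream that drives it. For regression on finitely many non-parallel inputs, with a small step size, this single law on $\R^d$ determines the law of every stream if and only if at most one of the losses is quadratic. For least squares, it determines no stream whose entropy exceeds a multiple of the step size. For a generic smooth loss, it determines every stream with values in a given compact set, even when $d=1$.
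\end{abstract}

\section{Stochastic gradient Langevin dynamics}

Langevin algorithms serve both to sample from a density known up to a constant and to minimize non-convex functions. They rest on the diffusion
\[
d\Theta_t=-\nabla U(\Theta_t)\,dt+dW_t,
\]
whose invariant density is, under suitable conditions, proportional to $e^{-2U}$. In learning problems $\nabla U$ is an average over data. The stochastic gradient Langevin dynamics (SGLD) of \cite{WT} discretizes the diffusion and replaces this average by the contribution of the current observation.

Here is the setting. Let $\Y\subset\R^m$ be a non-empty compact set. By a \emph{stream} we mean a strictly stationary process $Y=(Y_t)_{t\in\mathbb{Z}}$ with values in $\Y$. Given $H:\R^d\times\Y\to\R^d$, a step size $\lambda>0$ and $\theta_0\in\R^d$, put
\begin{equation}\label{sgld}
\theta_{t+1}=T_{Y_t}(\theta_t)+\sqrt{\lambda}\,\xi_{t+1},
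\qquad T_y(\theta):=\theta-\lambda H(\theta,y).
\end{equation}
The $\xi_t$ are independent standard Gaussian vectors, independent of $Y$.

We write $\mathscr{L}(X)$ for the law of $X$, $\|\cdot\|$ for the total variation norm of a signed measure or the operator norm of a matrix, and $T_*\eta$ for the image of $\eta$ under $T$. The letter $\gamma$ denotes both the law $N(0,\lambda I)$ and its density. The Fourier transform is $\hat\eta(\omega)=\int e^{i\langle\omega,x\rangle}\eta(dx)$. A function has \emph{Gaussian decay} on a set if its modulus is at most $Ce^{-\delta|\omega|^2}$ there, for some $C,\delta>0$.

R\'asonyi and Tikosi \cite{RT} proved that, for dissipative $H$ and small $\lambda$, the law of $\theta_t$ converges in total variation to a limit $\mu^Y$ that does not depend on $\theta_0$. They need no mixing and no ergodicity. Their theorem therefore defines a map
\begin{equation}\label{map}
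\mathscr{L}(Y)\longmapsto\mu^Y
\end{equation}
on the set of \emph{all} stationary laws. The limit forgets the initial value. How much does it forget of the data?

One would expect it to forget almost everything. The argument of \eqref{map} is a law on an infinite product, and its value is a law on $\R^d$. Moreover, for Lipschitz $H$ and suitably mixing data, $\mu^Y$ is within $O(\sqrt{\lambda})$ in Wasserstein distance of a Gibbs measure that depends on $\mathscr{L}(Y_0)$ only, see \cite{Chau}. We show that \eqref{map} is nevertheless injective as a rule, and that in regression quadratic losses are the only obstruction.

\section{Main results}

A \emph{twin} of a stream $Y$ is a stream $Y'$ with $\mathscr{L}(Y')\neq\mathscr{L}(Y)$ and $\mu^{Y'}=\mu^Y$. We call the scheme \eqref{sgld} \emph{identifying} if no stream has a twin.

\begin{assumption}\label{A1}
$H$ is continuous and, for some $\Delta,b,K>0$ and all $\theta,y$,
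\[
\langle H(\theta,y),\theta\rangle\geq\Delta|\theta|^2-b,
\qquad |H(\theta,y)|\leq K(1+|\theta|).
\]
\end{assumption}

These are the dissipativity and growth conditions of \cite{RT}, taken uniformly in $y$. For $\lambda<\Delta/K^2$ they give
\begin{equation}\label{drift}
|T_y(\theta)|^2\leq q|\theta|^2+C\quad\text{for all }\theta,y,\text{ with some }q\in(0,1),\ C>0.
\end{equation}
Condition \eqref{drift} also holds if $H(\theta,y)-\kappa\theta$ is bounded and $0<\lambda\kappa<1$. It guarantees that $\mu^Y$ exists, see Lemma \ref{limit}.

The next assumption describes regularized regression on $N$ examples. The label of the $j$th example is absorbed into its loss $\ell_j$.

\begin{assumption}\label{A2}
$\Y$ is finite, and is identified with $\{1,\dots,N\}$. For some $\kappa>0$,
\[
H(\theta,j)=\nabla_\theta\Big(\ell_j(\langle z_j,\theta\rangle)+\frac{\kappa}{2}|\theta|^2\Big),
\]
where each $\ell_j:\R\to\R$ has a Lipschitz derivative, and $z_1,\dots,z_N\in\R^d$ are non-zero and pairwise non-parallel.
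\end{assumption}

We say that $\ell_j$ is \emph{quadratic} if it is a polynomial of degree at most two.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold. There is $\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0)$, the scheme \eqref{sgld} is identifying if and only if at most one of $\ell_1,\dots,\ell_N$ is quadratic.

Suppose in addition that each $\ell_j'$ either extends meromorphically to $\C$ or fails to be real analytic. Then the ``if'' part holds for every $\lambda$ satisfying \eqref{drift} and
\begin{equation}\label{step}
\lambda\Big(\kappa+\max_j|z_j|^2\Lip(\ell_j')\Big)<1.
\end{equation}
\end{theorem}

The stream then depends continuously on the limit, and the directions of the inputs can be read off without knowing the training set.

\begin{corollary}\label{cor}
Let Assumptions \ref{A1} and \ref{A2} hold, let no $\ell_j$ be quadratic, and let $\lambda<\lambda_0$.
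\begin{enumerate}
\item[(i)] The map \eqref{map} is a homeomorphism from the stationary laws, with the weak topology, onto its image, with the total variation distance.
\item[(ii)] A unit vector $e$ is parallel to some $z_j$ with $\mathbb{P}(Y_0=j)>0$ if and only if $e^{\lambda|\omega|^2/2}\widehat{\mu^Y}(\omega)$ has Gaussian decay on no open cone containing $e$.
\end{enumerate}
\end{corollary}

For quadratic losses the failure is not confined to special streams. Let $h(Y)=\Ent(Y_0\mid Y_{-1},Y_{-2},\dots)$ be the entropy rate, where $\Ent$ is Shannon entropy.

\begin{theorem}\label{affine}
Let $\Y$ be finite, let Assumption \ref{A1} hold, and let $H(\cdot,y)$ be affine for each $y$. If $\lambda<\Delta/K^2$, then every stream with
\[
h(Y)>d(d+3)\log\frac{1}{1-\lambda K}
\]
has a twin.
\end{theorem}

The last result allows a continuum of data values and any $d\geq1$. Let $\mathscr{V}$ be the space of functions $V:\R^d\times\Y\to\R$ that are smooth in $\theta$ and whose $\theta$-derivatives of all orders $k\geq0$ are bounded and jointly continuous. It is a Fr\'echet space for the uniform convergence of each derivative. Let $\mathscr{V}_L$ be the open subset where $\sup\|\nabla_\theta^2V\|<L$.

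\begin{theorem}\label{generic}
Fix $\kappa,L>0$ and $0<\lambda\leq 1/(2\kappa+2L)$. For all $V$ in a dense $G_\delta$ subset of $\mathscr{V}_L$, the scheme \eqref{sgld} with $H(\theta,y)=\kappa\theta+\nabla_\theta V(\theta,y)$ is identifying.
\end{theorem}

Earlier work on SGLD with dependent data goes from the stream to the iterates. It covers the existence of $\mu^Y$ and rates of convergence \cite{LR,RT}, the sampling error \cite{Bark,Chau}, limit theorems \cite{LR2} and mixing \cite{LT}. The inverse problem appears not to have been considered.

The closest results we know come from other areas. Liu and Liu \cite{LL} study the recovery of the coefficients of a diffusion from its invariant measure. There the unknown lives on the state space, whereas ours is the law of a process. Ehlers, Nurdin and Soh \cite{ENS} use the state distributions of controlled finite Markov chains to separate deterministic input sequences, as a step towards universal approximation. Here one prescribed algorithm has to separate all stationary \emph{mixtures} of input sequences, and Theorem \ref{main} says exactly when it does. Kuditipudi et al.\ \cite{Kud} show empirically that the order of the training data leaves a detectable trace in language models. Theorem \ref{generic} is in the spirit of Takens' embedding theorem \cite{Tak}, with no lower bound on the dimension.

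Our results concern exact laws, and the inversion is ill-conditioned. By Lemma \ref{limit}, two streams whose blocks of length $n$ have the same law produce limits that are exponentially close in $n$. We do not treat non-Gaussian noise, and Theorem \ref{main} does not cover mini-batches or hidden layers.

\section{Markov chains in random environment}

Given the data, \eqref{sgld} is a Markov chain with kernels $Q_y(\theta,\cdot)=N(T_y(\theta),\lambda I)$. This section reduces identifiability to a property of a single step. We use the following form of Harris' theorem.

\begin{theorem}[Theorem 1.3 of \cite{HM}]\label{harris}
Let $Q$ be a Markov kernel and $v\geq0$ a measurable function with $Qv\leq qv+C$, where $q\in(0,1)$. Suppose that, for some $R>2C/(1-q)$, $\alpha\in(0,1)$ and probability $\zeta$, we have $Q(x,\cdot)\geq\alpha\zeta$ whenever $v(x)\leq R$. Then there are $\beta>0$ and $\bar\alpha<1$, depending only on $q,C,R,\alpha$, such that
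\[
\rho(\eta Q,\eta'Q)\leq\bar\alpha\,\rho(\eta,\eta'),
\qquad \rho(\eta,\eta'):=\int(1+\beta v)\,d|\eta-\eta'|,
\]
for all probabilities $\eta,\eta'$.
\end{theorem}

We list a past as $\y=(y_1,y_2,\dots)\in\Y^{\mathbb{N}}$, most recent observation first, and put $\sigma\y=(y_2,y_3,\dots)$.

\begin{lemma}\label{limit}
Let $H$ be continuous and let \eqref{drift} hold. Then $\delta_{\theta_0}Q_{y_n}\cdots Q_{y_1}$ converges in total variation, exponentially fast and uniformly in $\y$, to a law $\mu_\y$ independent of $\theta_0$. The map $\y\mapsto\mu_\y$ is continuous in total variation and $\mu_\y=\mu_{\sigma\y}Q_{y_1}$. For every stream, $\mathscr{L}(\theta_t)$ converges to
\begin{equation}\label{mixture}
\mu^Y=\mathbb{E}\,\mu_{(Y_{-1},Y_{-2},\dots)}.
\end{equation}
\end{lemma}

\begin{proof}
Take $v(\theta)=|\theta|^2$. By \eqref{drift}, $Q_yv\leq qv+C+\lambda d$. For $\theta$ in a ball, the density of $Q_y(\theta,\cdot)$ is bounded below on the unit ball, uniformly in $y$. So Theorem \ref{harris} applies to all the $Q_y$ with the same $\beta$ and $\bar\alpha$.

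Consecutive terms of our sequence are therefore at distance at most $\bar\alpha^n\sup_y\rho(\delta_{\theta_0}Q_y,\delta_{\theta_0})$. Changing $\theta_0$ changes the $n$th term by $O(\bar\alpha^n)$. Each term is continuous in $\y$ by dominated convergence, hence so is the limit, and the recursion for $\mu_\y$ follows by letting $n\to\infty$. Finally, stationarity gives $\mathscr{L}(\theta_n)=\mathbb{E}[\delta_{\theta_0}Q_{Y_{-n}}\cdots Q_{Y_{-1}}]$.
\end{proof}

For a finite signed measure $\nu$ on $\R^d\times\Y$, let $\nu*\gamma$ denote convolution in the first variable. Define
\[
\T\nu:=\text{the image of }\nu*\gamma\text{ under }(\theta,y)\mapsto T_y(\theta).
\]
Since $\hat\gamma$ has no zeros, convolution with $\gamma$ is injective. We use this fact repeatedly.

\begin{lemma}\label{peel}
In the setting of Lemma \ref{limit}, if $\T$ is injective then \eqref{sgld} is identifying.
\end{lemma}

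\begin{proof}
Put $\pi_\y=(T_{y_1})_*\mu_{\sigma\y}$. Then
\begin{equation}\label{pi}
\mu_\y=\pi_\y*\gamma,\qquad \pi_\y=\T(\pi_{\sigma\y}\otimes\delta_{y_1}).
\end{equation}
Let $\mathscr{N}$ be the set of finite signed measures $M$ on $\Y^{\mathbb{N}}$ with $\int\mu_\y M(d\y)=0$, or equivalently $\int\pi_\y M(d\y)=0$. For $M\in\mathscr{N}$, the measure $\nu=\int\pi_{\sigma\y}\otimes\delta_{y_1}\,M(d\y)$ satisfies $\T\nu=0$, so $\nu=0$.

For a Borel set $B\subset\Y$, write $M_B=M(B\times\cdot)$. Then $\int\pi_\y M_B(d\y)=\nu(\cdot\times B)=0$, so $M_B\in\mathscr{N}$. Every member of $\mathscr{N}$ has total mass zero. By iteration, $M$ vanishes on all cylinders $B_1\times\dots\times B_n\times\Y^{\mathbb{N}}$, so $M=0$. Thus $\mu^Y$ determines the law of $(Y_{-1},Y_{-2},\dots)$, and by stationarity that of $Y$.
\end{proof}

\section{Proofs}

\subsection{A functional equation}

The main step towards Theorem \ref{main} is to show that a small non-affine deformation of the line destroys the Gaussian decay of a Fourier transform.

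Let $\mathscr{E}$ be the class of entire functions $F$ that are real on $\R$, have finite limits at $\pm\infty$ along $\R$, and satisfy $|F(u)|\leq Ce^{C(\im u)^2}$ for some $C$. If $\rho$ is a finite signed measure on $\R$ and $\hat\rho$ has Gaussian decay, then the distribution function of $\rho$ belongs to $\mathscr{E}$. Indeed, Fourier inversion gives an entire density with a bound of this form, and we integrate it vertically from the real axis.

We need two classical facts about non-constant entire functions $G$ and $t$.
\begin{itemize}
\item (P\'olya \cite{Pol}) If $G\circ t$ has finite order, then $t$ is a polynomial or $G$ has order zero.
\item (Denjoy--Carleman--Ahlfors \cite[Chapter XI]{Nev}) If $G$ has finite order, then it has finitely many asymptotic values, that is, finite limits along curves tending to infinity.
\end{itemize}

Let $\phi:\R\to\R$ be Lipschitz. Call $c>0$ \emph{exceptional} for $\phi$ if $c\Lip(\phi)<1$ and there are non-constant $F,G\in\mathscr{E}$ with
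\begin{equation}\label{FE}
F(u)=G(u-c\phi(u)),\qquad u\in\R.
\end{equation}

\begin{lemma}\label{rigid}
If $\phi$ is not affine, then its exceptional values do not accumulate at $0$. If, in addition, $\phi$ extends meromorphically to $\C$ or is not real analytic, then there are no exceptional values.
\end{lemma}

Step 4 below treats maps close to the identity as approximate flows. This idea is familiar from the study of holomorphic pseudogroups, see \cite{Nak}.

\begin{proof}
\emph{Step 1: \eqref{FE} forces $\phi$ to be real analytic.}
The map $t=\id-c\phi$ is an increasing bi-Lipschitz bijection of $\R$. Fix $u_0\in\R$ and put $x_0=t(u_0)$. Locally,
\[
F(u)-F(u_0)=A\,\alpha(u)^p,\qquad G(x)-G(x_0)=B\,\beta(x)^q,
\]
where $A,B\neq0$, and $\alpha,\beta$ are real analytic, vanish at $u_0$ and $x_0$ respectively, and have derivative $1$ there. Since $t$ is bi-Lipschitz, $p=q$. Both $\alpha(u)$ and $\beta(t(u))$ have the sign of $u-u_0$. Hence $t(u)=\beta^{-1}(|A/B|^{1/p}\alpha(u))$, which is analytic near $u_0$.

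\emph{Step 2: the meromorphic case.}
Suppose that $\psi$ is holomorphic in a punctured disc and that $F(u)=G(u-c\psi(u))$ there. Then the singularity is removable. Otherwise the values of $u-c\psi(u)$ near the puncture would be dense in a neighbourhood of infinity, and $G$ would be bounded, hence constant.

So a meromorphic $\phi$ satisfying \eqref{FE} is entire. If $\phi$ is entire, P\'olya's theorem applies to $F=G\circ t$, which has order at most two. By the Phragm\'en--Lindel\"of principle, a function of order zero that is bounded on $\R$ is constant. Thus $t$ is a polynomial, and being Lipschitz it is affine. This contradiction proves the second assertion.

\emph{Step 3: analytic continuation.}
From now on suppose that $c_n\to0$ are exceptional, with functions $F_n,G_n$. Call a holomorphic function $\psi$ on a domain a \emph{branch} if
\[
F_n(u)=G_n(u-c_n\psi(u))\quad\text{for all }n.
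\]
Analytic continuations of a branch are branches, and so is $\overline{\psi(\bar u)}$. By Step 1, $\phi$ extends to a branch on a domain $\Omega\supset\R$ that is a union of discs with real centres. This domain is symmetric and simply connected.

Let $E$ be the preimage under $F_1$ of the asymptotic values of $G_1$. It is closed and discrete. Let $E'$ be the union of $E$ and the preimage under $F_1$ of the critical values of $G_1$. It is countable.

Suppose that a branch $\psi$ has been continued along a polygonal path up to, but not including, an endpoint $u_0\notin E$. Put $\tau(u)=u-c_1\psi(u)$, so that $G_1(\tau(u))\to F_1(u_0)$. The cluster set of $\tau$ in the Riemann sphere is connected and lies in the countable set $G_1^{-1}(F_1(u_0))\cup\{\infty\}$. It is thus a single point $x_0$, and $x_0\neq\infty$ because $u_0\notin E$. Write
\[
G_1(x)-G_1(x_0)=\beta(x)^q,\qquad F_1(u)-F_1(u_0)=(u-u_0)^pk(u)^q,
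\]
with $\beta$ conformal near $x_0$ and $k$ holomorphic and non-zero near $u_0$. Let $w$ be a continuous $q$th root of $u-u_0$ on the last segment. Near its end, $\beta(\tau(u))=\epsilon w^pk(u_0+w^q)$ for a fixed root of unity $\epsilon$. So $\psi$ is a holomorphic function of $w$ near $w=0$. This has two consequences.
\begin{enumerate}
\item[(a)] Every branch continues along every polygonal path avoiding $E'$. Indeed, $q=1$ when $u_0\notin E'$.
\item[(b)] Call a branch \emph{single-valued} in a domain $\Omega'$ if any two of its continuations along paths in $\Omega'$ with a common endpoint agree. Such a branch extends holomorphically to $\Omega'$.
\end{enumerate}
To see (b), note that going around $u_0$ multiplies $w$ by $e^{2\pi i/q}$. A single-valued branch is therefore a holomorphic function of $w^q=u-u_0$, and it continues through $u_0$. It thus extends to $\Omega'\setminus E$, and by Step 2 to $\Omega'$.

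\emph{Step 4: relations between branches.}
Let $R_n,\tilde R_n$ be holomorphic on a disc centred at $u_0$, with $G_n\circ R_n=G_n\circ\tilde R_n=G_n$. Assume that, uniformly on this disc,
\[
(R_n-\id)/\varepsilon_n\to A,\qquad(\tilde R_n-\id)/\tilde\varepsilon_n\to\tilde A,
\]
for some positive $\varepsilon_n,\tilde\varepsilon_n\to0$. We claim that $A(u_0)$ and $\tilde A(u_0)$ are linearly dependent over $\R$.

If not, there is $\delta>0$ such that every unit vector of the plane has scalar product at most $-2\delta$ with one of $\pm A(u_0),\pm\tilde A(u_0)$. On a smaller disc and for large $n$, the inverses of $R_n,\tilde R_n$ exist, preserve $G_n$, and satisfy the same limit relations with $-A,-\tilde A$. Choose a small $r$ such that $A$ and $\tilde A$ vary by less than $\delta$ on $\{|x-u_0|\leq r\}$. For large $n$, each point of the circle $|x-u_0|=r$ is sent strictly inside it by one of the four maps. The maximum principle then makes $G_n$ constant. This proves the claim.

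Now let $\phi+D$ be a branch on a disc in $\Omega$, with $D\not\equiv0$. Near any point of this disc, $t_n=\id-c_n\phi$ has, for large $n$, an inverse that converges to the identity. Put
\begin{equation}\label{R}
R_n^D(x)=x-c_nD(t_n^{-1}(x)).
\end{equation}
Then $G_n\circ R_n^D=F_n\circ t_n^{-1}=G_n$ and $(R_n^D-\id)/c_n\to-D$. Since a real-valued holomorphic function is constant, the claim gives the following.
\begin{enumerate}
\item[(c)] If $\phi+\tilde D$ is a branch on the same disc, then $\tilde D=rD$ for a real constant $r$.
\item[(d)] If $\phi-D$ is also a branch, then $D'$ is a real constant.
\end{enumerate}
For (d), apply the claim to $R_n^D$ and $R_n^D\circ R_n^{-D}$, noting that $(R_n^D\circ R_n^{-D}-\id)/c_n^2\to-DD'$.

\emph{Step 5: a second branch on $\Omega$.}
By Step 2, $\phi$ has no entire extension. By (b), it is not single-valued in $\C$, so some disc carries two distinct branches. Continue both to a real point along a polygonal path avoiding the countable set $E'$. They remain distinct. Hence some disc in $\Omega$ carries a branch $\phi+D$ with $D\not\equiv0$.

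This branch is single-valued in $\Omega$. Indeed, let $\phi+D_1$ and $\phi+D_2$ be two continuations in $\Omega$ to the same point. By (c), $D_2=rD_1$ with real $r\neq0$, so continuation along a loop in $\Omega$ multiplies $D_1$ by $r$. Repeating the loop in both directions shows that $\phi+r^kD_1$ is a branch for every $k\in\mathbb{Z}$. Fix $u$ with $D_1(u)\neq0$. Then $G_1$ takes the same value at all the points $t_1(u)-c_1r^kD_1(u)$. These points cannot accumulate, so $|r|=1$. If $r=-1$, then $D_1$ is affine by (d), and continuation cannot change it. Thus $r=1$.

By (b), $D$ is holomorphic on $\Omega$. By reflection and (c), $\overline{D(\bar u)}=rD(u)$ for a real $r$. Comparing moduli on $\R$ gives $r=\pm1$.

\emph{Step 6: conclusion.}
If $r=-1$, then $\phi-D$ is a branch and $D$ is purely imaginary on $\R$. By (d), $D$ is a non-zero imaginary constant. So $G_1$ has the imaginary period $c_1D$. As $G_1$ is bounded on horizontal strips, it is constant, a contradiction.

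If $r=1$, then $D$ is real on $\R$, and \eqref{R} defines real analytic maps $R_n:\R\to\R$ that preserve $G_n$. If $D$ has no real zero, all orbits of $R_1$ tend monotonically to the same one of $\pm\infty$. Since $G_1$ has a limit there, it is constant, a contradiction.

So $D(u_0)=0$ for some real $u_0$. Then $x_0=t_n(u_0)$ is fixed by $R_n$, and $R_n'(x_0)>0$ for large $n$. The function $G_n$ is injective on a right neighbourhood of $x_0$, and $R_n$ maps a smaller right neighbourhood into it. Hence $R_n=\id$ there, and $D\equiv0$. This last contradiction completes the proof.
\end{proof}

\subsection{Regression losses}

Let Assumption \ref{A2} and \eqref{step} hold. Put
\[
a=1-\lambda\kappa,\qquad c=\lambda/a,\qquad e_j=z_j/|z_j|,\qquad \phi_j(u)=|z_j|\,\ell_j'(|z_j|u).
\]
Then $c\Lip(\phi_j)<1$, and $\phi_j$ is affine exactly when $\ell_j$ is quadratic. For $\theta=ue_j+v$ with $v\perp e_j$,
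\begin{equation}\label{ridge}
T_j(\theta)=a\big(t_j(u)e_j+v\big),\qquad t_j:=\id-c\phi_j.
\end{equation}
In particular $T_j$ is a homeomorphism. The examples will be told apart by the directions in which Fourier transforms fail to decay, as in the theory of wave front sets \cite[Chapter 8]{Hor}.

\begin{lemma}\label{fourier}
Let $\nu_j$ be a finite signed measure on $\R^d$ and $\eta_j=(T_j)_*(\nu_j*\gamma)$.
\begin{enumerate}
\item[(i)] $|\hat\eta_j(\omega)|\leq\|\nu_j\|\exp\big(-\lambda a^2\operatorname{dist}(\omega,\R z_j)^2/2\big)$.
\item[(ii)] If $c$ is not exceptional for $\phi_j$ and $\hat\eta_j$ has Gaussian decay on $\R^d$, then $\nu_j=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use \eqref{ridge} and integrate first over the component of the Gaussian variable orthogonal to $e_j$.

For (ii), fix $\zeta\perp e_j$ and let $\chi(v)$ be $\cos\langle\zeta,v\rangle$ or $\sin\langle\zeta,v\rangle$. Let $\rho$ be the image of $\chi(v)\,(\nu_j*\gamma)(d\theta)$ under $\theta\mapsto u$. Then $\hat\rho(s)$ is a fixed linear combination of the two values $(\hat\nu_j\hat\gamma)(se_j\pm\zeta)$. By \eqref{ridge}, the Fourier transform of $(t_j)_*\rho$ is the same combination of the values $\hat\eta_j((se_j\pm\zeta)/a)$. Both have Gaussian decay in $s$.

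The distribution functions $F$ of $\rho$ and $G$ of $(t_j)_*\rho$ thus lie in $\mathscr{E}$, and $F=G\circ t_j$. As $c$ is not exceptional, they are constant, so $\rho=0$. This holds for all $\zeta$ and both choices of $\chi$. Hence $\hat\nu_j\hat\gamma\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{rigid}, we can choose $\lambda_0\leq\Delta/K^2$ such that, for $\lambda<\lambda_0$, \eqref{step} holds and $c$ is not exceptional for any non-affine $\phi_j$. Under the additional hypothesis of the theorem, the latter property is automatic.

Suppose that at most one loss is quadratic, and let $\T\nu=0$. With $\nu_j=\nu(\cdot\times\{j\})$ this reads $\sum_j\eta_j=0$. For a small $\varepsilon>0$, the cones
\[
\Gamma_j=\{\omega:\operatorname{dist}(\omega,\R z_j)<\varepsilon|\omega|\}
\]
are pairwise disjoint. By Lemma \ref{fourier}(i), $\hat\eta_j$ has Gaussian decay outside $\Gamma_j$. It also has Gaussian decay on $\Gamma_j$, since it equals $-\sum_{i\neq j}\hat\eta_i$. By Lemma \ref{fourier}(ii), $\nu_j=0$ whenever $\ell_j$ is not quadratic. If one index $j$ remains, then $\eta_j=0$, and $\nu_j=0$ because $T_j$ is a homeomorphism. So $\T$ is injective and Lemma \ref{peel} applies.

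Conversely, suppose that two losses are quadratic. Decrease $\lambda_0$ so that the threshold in Theorem \ref{affine} is below $\log2$ for $\lambda<\lambda_0$. That theorem is proved below without using the present one. Applied to these two examples, it gives a twin of the i.i.d.\ uniform stream on them.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) The map $\y\mapsto\mu_\y$ is continuous on a compact metric space. By partitions of unity, it is a uniform limit of finite sums $\sum_if_i(\y)\mu_{\y_i}$ with continuous real $f_i$. So \eqref{map} is continuous, by \eqref{mixture}. It is injective and its domain is compact.

(ii) Put $\nu_j=\mathbb{E}[1_{\{Y_{-1}=j\}}\pi_{(Y_{-2},Y_{-3},\dots)}]$, a measure of mass $\mathbb{P}(Y_0=j)$. By \eqref{pi}, the function in question is $\sum_j\hat\eta_j$. If $e$ is parallel to no $z_j$ with $\nu_j\neq0$, Lemma \ref{fourier}(i) gives Gaussian decay on a cone around $e$.

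Suppose that the sum has Gaussian decay on a cone around $e_j$ or $-e_j$. By conjugate symmetry, this holds around both. Then $\hat\eta_j$ has Gaussian decay on $\R^d$, as in the previous proof, so $\nu_j=0$.
\end{proof}

\subsection{Affine updates}

In the setting of Theorem \ref{affine}, write $T_y(\theta)=B_y\theta+b_y$. Letting $|\theta|\to\infty$ in Assumption \ref{A1} gives $\Delta\leq K$ and
\[
\|B_y\|^2\leq1-2\lambda\Delta+\lambda^2K^2<1,\qquad\|B_y^{-1}\|\leq(1-\lambda K)^{-1}.
\]
The kernel $Q_y$ sends Gaussian laws to Gaussian laws. It acts on the mean and covariance by
\[
\Phi_y(w,\Sigma)=(B_yw+b_y,\ B_y\Sigma B_y^{\top}+\lambda I).
\]
We regard $\Phi_y$ as a map of $\R^p$, $p=d(d+3)/2$, using the Frobenius norm on symmetric matrices. It is an affine strict contraction, and its inverse has Lipschitz constant at most $\Lambda:=(1-\lambda K)^{-2}$. The threshold in Theorem \ref{affine} equals $p\log\Lambda$.

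For a stream $Y$, the equation $X_{t+1}=\Phi_{Y_t}(X_t)$, $t\in\mathbb{Z}$, has the unique bounded solution
\[
X_t=\lim_{n\to\infty}\Phi_{Y_{t-1}}\circ\dots\circ\Phi_{Y_{t-n}}(0).
\]
By \eqref{mixture}, $\mu^Y$ is the mixture of Gaussian laws with random parameter $X_0$. So it depends only on $\mathscr{L}(X_0)$.

The next lemma is a variant of the known bounds of projection entropy by dimension times expansion rate, see \cite{FH}. We give a direct proof.

\begin{lemma}\label{entropy}
For every stream, $\Ent(Y_0\mid X_0)-\Ent(Y_0\mid X_1)\leq p\log\Lambda$.
\end{lemma}

\begin{proof}
Let $Z$ be an independent standard Gaussian vector in $\R^p$. Write $I$ for mutual information and put $J(r)=I(X_0;X_0+rZ)$. Since $X_0$ is bounded, $0\leq J(r)\leq p\log(1/r)+C$ for $r\leq1$. Stationarity and the chain rule give
\begin{align*}
J(r)&=I(Y_0;X_1+rZ)+I(X_1;X_1+rZ\mid Y_0),\\
J(\Lambda r)&=I(Y_0;X_0+\Lambda rZ)+I(X_0;X_0+\Lambda rZ\mid Y_0).
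\end{align*}
Given $Y_0=y$, the variable $\Phi_y^{-1}(X_1+rZ)$ is $X_0$ plus independent Gaussian noise of variance at most $\Lambda^2r^2$ in each direction. By the data processing inequality, the last term of the first line is at least the last term of the second. Therefore
\[
J(r)-J(\Lambda r)\geq I(Y_0;X_1+rZ)-I(Y_0;X_0).
\]
Mutual information is weakly lower semicontinuous. So the lower limit of the right side as $r\to0$ is at least $\Ent(Y_0\mid X_0)-\Ent(Y_0\mid X_1)$. Sum over $r=\Lambda^{-1},\dots,\Lambda^{-n}$, divide by $n$ and let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{affine}]
We first describe a way of building streams with limit $\mu^Y$. Fix $k\geq0$ and put $W_t=(X_t,Y_{t-k},\dots,Y_{t-1})$. Take any joint law of $(W_0,Y_0)$ under which both $W_0$ and the resulting $W_1$ have the original law of $W_0$. Drawing the next observation from the corresponding conditional law defines a Markov chain with invariant law $\mathscr{L}(W_0)$. Its two-sided stationary version gives a stream $Y'$ and a bounded solution of $X'_{t+1}=\Phi_{Y'_t}(X'_t)$ with $\mathscr{L}(X'_0)=\mathscr{L}(X_0)$. Hence $\mu^{Y'}=\mu^Y$.

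Suppose that $Y$ has no twin. Then every such $(X',Y')$ has the law of $(X,Y)$. Take $k=0$ and the original joint law. We find that
\begin{equation}\label{CI}
Y_0\text{ and }Y^-:=(Y_t)_{t<0}\text{ are conditionally independent given }X_0.
\end{equation}

Let $E$ be the set of $x$ for which the law of $Y_0$ given $X_0=x$ is not a point mass. Let $A$ be the set of $x$ for which the law of $Y^-$ given $X_0=x$ is a point mass. We claim that $\mathbb{P}(X_0\in E\setminus A)=0$.

Otherwise, let $k\geq1$ be the least integer such that $Y_{-k}$ is conditionally non-degenerate for $x$ in some set $E_0\subset E$ of positive measure. For almost every $x\in E_0$, the variables $Y_{-k+1},\dots,Y_{-1}$ are conditionally constant. Order $\Y$ arbitrarily. For $x\in E_0$, replace the conditional law of $(Y_{-k},Y_0)$, a product by \eqref{CI}, with the monotone coupling of its marginals.

Both marginals are non-degenerate, so this changes the law of $(W_0,Y_0)$. It preserves the laws of $W_0$ and of $(X_0,Y_{-k+1},\dots,Y_0)$, hence that of $W_1$. The construction above now yields a twin, which proves the claim.

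On the event $\{X_1\in A\}$, the past $Y^-$ is a function of $X_1=\Phi_{Y_0}(X_0)$. Its conditional law given $(X_0,Y_0)$ is thus a point mass on this event. By \eqref{CI}, $\{X_1\in A\}\subset\{X_0\in A\}$ almost surely. These events have equal probability, so $\{X_0\in A\}$ is shift invariant.

Since $X_0$ is a function of $Y^-$, we have $\Ent(Y_0\mid X_0)\geq h(Y)>0$. By the claim, $\mathbb{P}(X_0\in A)>0$. Under $\mathbb{P}(\,\cdot\mid X_0\in A)$, the process $Y$ is still stationary. Its conditional entropies, marked with a tilde, satisfy
\[
\widetilde{\Ent}(Y_0\mid X_1)=0,\qquad
\widetilde{\Ent}(Y_0\mid X_0)=\frac{\Ent(Y_0\mid X_0)}{\mathbb{P}(X_0\in A)}\geq h(Y)>p\log\Lambda.
\]
This contradicts Lemma \ref{entropy}.
\end{proof}

\subsection{Generic losses}

We follow the Baire category scheme of the classical embedding theorems \cite{HW}. The density step uses the analyticity created by the noise.

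\begin{proof}[Proof of Theorem \ref{generic}]
Write $\T_V$ for the operator $\T$ associated with $V$, and $\partial T_y$ for the Jacobian matrix. For $V\in\mathscr{V}_L$, condition \eqref{drift} holds and $\|\partial T_y-I\|\leq1/2$. So each $T_y$ is a diffeomorphism. We denote its inverse by $S_y$ and its first coordinate by $T_y^1$.

The unit ball of signed measures on $\R^d\times\Y$ is compact and metrizable in the weak-$*$ topology of the dual of $C_0(\R^d\times\Y)$. With $0$ removed, it is a countable union of compact sets. By Baire's theorem and Lemma \ref{peel}, it suffices to show that
\[
O=\{V\in\mathscr{V}_L:\ \T_V\nu\neq0\text{ for all }\nu\in\mathscr{K}\}
\]
is open and dense for each such compact set $\mathscr{K}$.

For $\varphi\in C_c^\infty(\R^d)$, the function $(w,y)\mapsto\int\varphi(T_y(w+x))\gamma(dx)$ belongs to $C_0$ and depends continuously on $V$ in the uniform norm. Thus $\int\varphi\,d\T_V\nu$ is jointly continuous in $(V,\nu)$. As $\mathscr{K}$ is compact, $O$ is open.

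\emph{Analytic losses.}
Convolution in $\theta$ with a narrow Gaussian approximates any element of $\mathscr{V}_L$. It is therefore enough to approximate a $V$ obtained in this way. Such a $V$ is entire in $\theta$, and its derivatives are bounded on tubes $\{|\im\theta|\leq r\}$, uniformly in $y$. Choose $r>0$ with $\|\partial T_y-I\|\leq2/3$ for $|\im\theta|\leq3r$. For $|\im x|<r$, the map $\theta\mapsto x+\theta-T_y(\theta)$ is a contraction of this tube into itself. Hence $S_y$ extends holomorphically to $\{|\im x|<r\}$, with $|\im S_y|\leq3r$ and $\|\partial S_y\|\leq3$.

It follows that
\[
g(x;w,y)=\gamma(S_y(x)-w)\det\partial S_y(x)
\]
is holomorphic in $x$ and uniformly bounded on $\{|\im x|<r\}$. So $\T_V\nu$ has the real analytic density $\int g(x;w,y)\,\nu(dw,dy)$.

Let $(f_i)_{i\geq1}$ be dense in $C(\Y)$. Define real analytic vector fields
\[
A_i^\nu(x)=\int f_i(y)\,(\nabla T_y^1)(S_y(x))\,g(x;w,y)\,\nu(dw,dy),
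\]
with first coordinates $A^\nu_{i,1}$. Suppose that $A^\nu_{i,1}\equiv0$ for all $i$. Since $\partial_1T_y^1$ is continuous and at least $1/2$, we get $\int f(y)g(x;w,y)\,\nu(dw,dy)=0$ for all real $x$ and all $f\in C(\Y)$. This says that the image of $\nu*\gamma$ under the homeomorphism $(\theta,y)\mapsto(T_y(\theta),y)$ vanishes, so $\nu=0$.

The sets $\{\nu\in\mathscr{K}:A^\nu_{i,1}\equiv0\}$ are closed, because the integrands belong to $C_0$. We have just seen that their intersection is empty. By compactness, there is $n$ such that
\begin{equation}\label{finite}
\text{for each }\nu\in\mathscr{K}\text{ there is }i\leq n\text{ with }A^\nu_{i,1}\not\equiv0.
\end{equation}

\emph{The perturbation.}
Let $\chi\in C^\infty(\R)$ be supported in $[0,1]$ and analytic at no point of $(0,1)$. Define $W\in\mathscr{V}$ by
\[
W(\theta,y)=\sum_{i=1}^nf_i(y)\,\chi(T_y^1(\theta)-i).
\]
We show that $V+\varepsilon W\in O$ for all small $\varepsilon>0$. If not, there are $\varepsilon_k\downarrow0$ and $\nu_k\to\nu$ in $\mathscr{K}$ with $V+\varepsilon_kW\in\mathscr{V}_L$ and $\T_{V+\varepsilon_kW}\nu_k=0$.

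The perturbed maps $T_y-\varepsilon_k\lambda\nabla W(\cdot,y)$ are bijections, and their inverses equal $S_y$ on the half-space $\{x_1<1\}$. So $\T_V\nu_k$ vanishes on this half-space, and by analyticity $\T_V\nu_k=0$. Integrate $\varphi\in C_c^\infty(\R^d)$ against $\T_V\nu_k-\T_{V+\varepsilon_kW}\nu_k=0$ and divide by $\varepsilon_k\lambda$. The difference quotients converge uniformly, so
\begin{align*}
0&=\int\langle\nabla\varphi(T_y(\theta)),\nabla W(\theta,y)\rangle\,(\nu*\gamma)(d\theta,dy)\\
&=\sum_{i=1}^n\int\chi'(x_1-i)\,\langle\nabla\varphi(x),A_i^\nu(x)\rangle\,dx.
\end{align*}
On the slab $i<x_1<i+1$ this means that
\[
\chi''(x_1-i)\,A^\nu_{i,1}(x)+\chi'(x_1-i)\operatorname{div}A_i^\nu(x)=0.
\]
Take $i$ as in \eqref{finite}. By analyticity, $A^\nu_{i,1}$ is non-zero at some point of the slab. Freeze $x_2,\dots,x_d$ at that point. Then $\chi'$ locally solves a regular linear differential equation with analytic coefficients. So $\chi$ is analytic somewhere in $(0,1)$, a contradiction.
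\end{proof}

\section{Examples}

\subsection{Nonlinear regression}

Consider the one-layer network of \cite[Section 5.1]{RT}, trained on pairs $(x_j,l_j)$, $j=1,\dots,N$, with distinct inputs $x_j$. The parameter is $\theta=(W,g)$ and the loss is
\[
|s(Wx_j+g)-l_j|^2+\frac{\kappa}{2}|\theta|^2,
\]
where $s$ acts coordinatewise through bounded functions $s_i$ with bounded derivatives. Suppose that some $s_i$ is non-constant and has a Lipschitz derivative.

The weights $(W_i,g_i)$ of the $i$th output evolve autonomously. They follow \eqref{sgld} with
\[
z_j=(x_j,1),\qquad\ell_j(u)=(s_i(u)-l_{j,i})^2.
\]
The last coordinate makes the $z_j$ pairwise non-parallel. Each $\ell_j'$ is bounded and Lipschitz, so Assumptions \ref{A1} and \ref{A2} hold. Each $\ell_j$ is bounded and non-constant, so it is not quadratic. By Theorem \ref{main}, for small $\lambda$ the limiting law of this one neuron's weights determines the law of the whole stream. The sigmoid and $\tanh$ activations are meromorphic, so for them \eqref{step} is enough.

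For logistic regression, $\ell_j(u)=\log(1+e^u)-l_ju$, and $\ell_j'$ is bounded on $\R$ and meromorphic. With pairwise non-parallel inputs, the scheme is identifying whenever
\[
\lambda\Big(\kappa+\tfrac14\max_j|z_j|^2\Big)<1.
\]
Some condition on the inputs is needed, since the examples $(z,l)$ and $(-z,1-l)$ have the same loss.

\subsection{Sampling schemes and least squares}

A training set can be read by sampling with replacement, by reshuffling at each epoch, or in a fixed cyclic order. With a uniformly random phase, the last two are stationary as well. All these streams have the uniform marginal, so they share the same target Gibbs measure. In the examples above, their limits differ as soon as their laws do. In particular, the $(N-1)!$ cyclic orders give $(N-1)!$ different limits, and no dependent stream reproduces the limit of independent sampling.

For ridge regression, $\ell_j(u)=(u-l_j)^2/2$, the situation is reversed. Sampling with replacement has entropy rate $\log N$, and reshuffling has entropy rate $N^{-1}\log N!$. By Theorem \ref{affine}, both have twins when $N\geq2$ and $\lambda$ is small.

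Now replace the square by the Huber loss, whose derivative is $u-l_j$ truncated to $[-M,M]$. This derivative is bounded and not real analytic. For pairwise non-parallel inputs and $\lambda(\kappa+\max_j|z_j|^2)<1$, Theorem \ref{main} shows that no stream has a twin, however large $M$ is.

\begin{thebibliography}{99}

\bibitem{Bark} M. Barkhagen, N. H. Chau, \'E. Moulines, M. R\'asonyi, S. Sabanis, Y. Zhang, On stochastic gradient Langevin dynamics with dependent data streams in the logconcave case, \emph{Bernoulli} 27 (2021). arXiv:1812.02709.

\bibitem{Chau} N. H. Chau, \'E. Moulines, M. R\'asonyi, S. Sabanis, Y. Zhang, On stochastic gradient Langevin dynamics with dependent data streams: the fully non-convex case, \emph{SIAM J. Math. Data Sci.} 3 (2021). arXiv:1905.13142.

\bibitem{ENS} P. J. Ehlers, H. I. Nurdin, D. Soh, Stochastic reservoir computers, arXiv:2405.12382.

\bibitem{FH} D.-J. Feng, H. Hu, Dimension theory of iterated function systems, \emph{Comm. Pure Appl. Math.} 62 (2009) 1435--1500.

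\bibitem{HM} M. Hairer, J. C. Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, in: \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011, 109--117.

\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.

\bibitem{HW} W. Hurewicz, H. Wallman, \emph{Dimension Theory}, Princeton University Press, 1941.

\bibitem{Kud} R. Kuditipudi, J. Huang, S. Zhu, D. Yang, C. Potts, P. Liang, Blackbox model provenance via palimpsestic membership inference, arXiv:2510.19796.

\bibitem{LL} H. Liu, Z. Liu, Inversions of stochastic processes from ergodic measures of nonlinear SDEs, arXiv:2512.01307.

\bibitem{LR} A. Lovas, M. R\'asonyi, Markov chains in random environment with applications in queueing theory and machine learning, \emph{Stochastic Process. Appl.} 137 (2021). arXiv:1911.04377.

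\bibitem{LR2} A. Lovas, M. R\'asonyi, Functional central limit theorem and strong law of large numbers for stochastic gradient Langevin dynamics, arXiv:2210.02092.

\bibitem{LT} A. Lovas, L. Truquet, Mixing properties of some Markov chains models in random environments, arXiv:2509.16118.

\bibitem{Nak} I. Nakai, Separatrices for non solvable dynamics on $\C,0$, \emph{Ann. Inst. Fourier} 44 (1994) 569--599.

\bibitem{Nev} R. Nevanlinna, \emph{Analytic Functions}, Springer, 1970.

\bibitem{Pol} G. P\'olya, On an integral function of an integral function, \emph{J. London Math. Soc.} 1 (1926) 12--15.

\bibitem{RT} M. R\'asonyi, K. Tikosi, On the stability of the stochastic gradient Langevin algorithm with dependent data stream, arXiv:2105.01422.

\bibitem{Tak} F. Takens, Detecting strange attractors in turbulence, in: \emph{Dynamical Systems and Turbulence}, Lecture Notes in Math. 898, Springer, 1981, 366--381.

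\bibitem{WT} M. Welling, Y. W. Teh, Bayesian learning via stochastic gradient Langevin dynamics, in: \emph{Proceedings of the 28th International Conference on Machine Learning}, 2011, 681--688.

\end{thebibliography}

\end{document}
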